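# Can one triangle explain why random projection preserves margin?

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi, Shen, Hill and van den Hengel (2012) proved that a Gaussian random projection nearly preserves the angle between two vectors, and derived their margin bounds from this theorem. We give a simpler proof of it. The proof uses the fact that the isosceles triangle has the largest apex angle for a given base and height, followed by one application of Markov's inequality. It covers all angles, gives a narrower interval, and more than doubles the exponent in the failure probability. The binary, multiclass and one-parameter margin theorems follow.

## 1. Introduction

The normalised margin of a linear classifier is a cosine, so the effect of dimensionality reduction on margin is a question about angles. Balcan et al. (2006) studied this question for data distributions, allowing a small fraction of errors. Shi et al. (2012) obtained error free guarantees for finite datasets, all based on one angle preservation theorem (their Theorem 5).

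The usual route to such a theorem goes through lengths. One applies the Johnson–Lindenstrauss tail bounds (Dasgupta & Gupta, 2003) to the three sides of a triangle, and then works out how far its angle can move. Shi et al. argue in this way, and the method remains in use (He et al., 2026).

Our contribution is a proof that measures the triangle by its base and height. A Gaussian projection rescales these by independent factors, and the angle is controlled by the ratio of the two factors. No length has to be shown to concentrate. The whole proof is in Section 4 and relies on no result from the random projection literature.

## 2. Motivation and Definitions

Throughout, $\mathbf R$ has $n$ rows and independent $\mathcal N(0,1/n)$ entries. Data and parameter vectors are nonzero, and
$$\cos(\mathbf w,\mathbf x)=\frac{\langle \mathbf w,\mathbf x\rangle}{\|\mathbf w\|\|\mathbf x\|}.$$

**Definition 1 (Binary margin)** *A set $S$ of $m$ examples in $\mathbb R^d\times\{-1,+1\}$ has margin $\gamma$ if some $\mathbf u$ satisfies $\cos(\mathbf u,y\mathbf x)\ge\gamma$ for all $(\mathbf x,y)\in S$.*

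**Definition 2 (Multiclass margin)** *A set $S$ of $m$ examples in $\mathbb R^d\times\{1,\dots,L\}$, $L\ge2$, has margin $\gamma$ if some $\mathbf u_1,\dots,\mathbf u_L$ satisfy $\cos(\mathbf u_y,\mathbf x)-\cos(\mathbf u_{y'},\mathbf x)\ge\gamma$ for all $(\mathbf x,y)\in S$ and $y'\ne y$.*

Fix $\mathbf w,\mathbf x\in\mathbb R^d$ and write
$$c=\cos(\mathbf w,\mathbf x),\qquad c'=\cos(\mathbf{Rw},\mathbf{Rx}).$$
The theorem of Shi et al. states that if $c>0$ and $\epsilon\in(0,1)$, then
$$\frac{1+\epsilon}{1-\epsilon}\,c-\frac{2\epsilon}{1-\epsilon}\;\le\; c'\;\le\;1-\frac{\sqrt{1-\epsilon^2}}{1+\epsilon}+\frac{\epsilon}{1+\epsilon}+\frac{1-\epsilon}{1+\epsilon}\,c \tag{1}$$
with probability at least $1-6\exp\big(-\frac n2(\frac{\epsilon^2}{2}-\frac{\epsilon^3}{3})\big)$.

Their proof takes unit vectors and bounds each of $\|\mathbf{Rw}\|$, $\|\mathbf{Rx}\|$ and $\|\mathbf R(\mathbf w-\mathbf x)\|$ from both sides. Its geometric part can be shortened with the law of cosines. Even then it needs six tail events, two different Chernoff estimates with their expansions of the logarithm, and a separate comparison for each side of (1). The proof below has one geometric inequality and one tail estimate. The second side of (1) comes from changing the sign of $\mathbf x$.

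### 2.1. Earlier bounds

Chang & Wu (2012) use plane geometry to characterise the angles compatible with given bounds on lengths. Kabán (2015) sharpens the bounds on the unnormalised inner product, working with the vectors $\mathbf w\pm\mathbf x$ as we do, and shows that acute and obtuse angles behave symmetrically. An erratum by Shi et al. also notes that $c>0$ is unnecessary. Durrant & Kabán (2013) treat the event that $c$ and $c'$ differ in sign.

Two works are closest to ours.

- Tadić et al. (2025) analyse $c'$ directly, by a rotation followed by Gram–Schmidt orthogonalisation. They obtain $|c'-c|\le\epsilon(1-c^2)$ with high probability for $\epsilon\le0.05$. We too split one Gaussian vector along another, a classical step (Bartlett, 1933).
- Lin & Sinnamon (2012, Theorem 2.4), building on Bauer & Householder (1960), prove that a linear map changes the tangent of a half-angle by a factor of at most its condition number. From them we take the use of the half-angle, the form of the bounds in (2), and the sign change.

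The step we add is to bound the half-angle by base over height, which reduces the problem to a ratio of two independent chi-square variables.

## 3. Angle and Margin Bounds

We first state the main theorem and then draw its consequences for margin. Its proof, in Section 4, is independent of the rest of this section.

**Theorem 3 (Angle preservation)** *For any nonzero $\mathbf w,\mathbf x\in\mathbb R^d$ and any $\epsilon\in(0,1)$, each of the two inequalities*
$$\frac{c-\epsilon}{1-\epsilon c}\;\le\;c'\;\le\;\frac{c+\epsilon}{1+\epsilon c} \tag{2}$$
*fails with probability at most $3e^{-n\epsilon^2/2}$. Moreover, (2) implies (1). Hence (1) holds with probability at least $1-6e^{-n\epsilon^2/2}$, whatever the sign of $c$.*

Since $\epsilon^2>\epsilon^2/2-\epsilon^3/3$, this contains Theorem 5 of Shi et al. for all $n$ and $\epsilon$.

**Theorem 4 (Binary margin)** *Let $S$ have margin $\gamma\in(0,1]$, let $\epsilon,\delta\in(0,1)$, and let $n\ge\frac{2}{\epsilon^2}\ln\frac{3m}{\delta}$. With probability at least $1-\delta$, the projected dataset has margin $\frac{\gamma-\epsilon}{1-\epsilon\gamma}$.*

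**Proof of Theorem 4.** Apply the left inequality of (2) to the $m$ pairs $(\mathbf u,y\mathbf x)$ and take a union bound. The left side of (2) increases with $c$, so $\mathbf{Ru}$ attains the stated margin. ∎

Theorem 6 of Shi et al. follows, because
$$\frac{2}{\epsilon^2}<\frac{12}{3\epsilon^2-2\epsilon^3}\qquad\text{and}\qquad\frac{\gamma-\epsilon}{1-\epsilon\gamma}=\gamma-\frac{\epsilon(1-\gamma^2)}{1-\epsilon\gamma}\ge\gamma-\frac{2\epsilon}{1-\epsilon}.$$

To match the constants in their two multiclass theorems, we spend the gain in the exponent on a smaller additive error. For $\epsilon\in(0,1)$ put
$$\eta=\sqrt{\frac{\epsilon^2}{2}-\frac{\epsilon^3}{3}},\qquad \Delta=\min\Big\{\frac{3\epsilon}{4},\frac{\epsilon}{1+\epsilon}\Big\}.$$
Then $2/\eta^2=12/(3\epsilon^2-2\epsilon^3)$, which is the factor in their conditions on $n$.

**Corollary 5 (Additive form)** *Each of $c'\ge c-\Delta$ and $c'\le c+\Delta$ fails with probability at most $3e^{-n\eta^2/2}$.*

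**Proof of Corollary 5.** Use (2) with $\eta$ in place of $\epsilon$. Its endpoints differ from $c$ by $\eta(1-c^2)/(1\mp\eta c)$. This is at most $\frac{21}{20}\eta$, because $\eta^2\le\frac16$ makes the discriminant of $20c^2\mp21\eta c+1$ negative.

It remains to check that $\frac{21}{20}\eta\le\Delta$. From $\eta^2\le\epsilon^2/2$ we get $\frac{21}{20}\eta\le\frac34\epsilon$. The AM–GM inequality gives $(1+\epsilon)^2(3-2\epsilon)\le(5/3)^3$, so $\eta^2\le\frac{125}{162}\big(\frac{\epsilon}{1+\epsilon}\big)^2$ and $\frac{21}{20}\eta\le\frac{\epsilon}{1+\epsilon}$. ∎

**Theorem 6 (Multiclass margin)** *Let $S$ have multiclass margin $\gamma\in(0,1]$, let $\epsilon,\delta\in(0,1)$, and let $n\ge\frac{2}{\eta^2}\ln\frac{3Lm}{\delta}$. With probability at least $1-\delta$, the projected dataset has margin $\gamma-\frac{2\epsilon}{1+\epsilon}$.*

**Proof of Theorem 6.** For each example, apply the lower bound of Corollary 5 to the correct class and the upper bound to the other $L-1$ classes. With probability at least $1-\delta$ all $Lm$ bounds hold. Each difference of cosines then drops by at most $2\Delta$. ∎

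This contains Theorem 8 of Shi et al. Indeed, $\gamma\le1$ and $\sqrt{1-\epsilon^2}\le1$ show that their margin satisfies
$$-\frac{1+3\epsilon}{1-\epsilon^2}+\frac{\sqrt{1-\epsilon^2}}{1+\epsilon}+\frac{1+\epsilon}{1-\epsilon}\gamma\;\le\;\gamma-\frac{2\epsilon}{1+\epsilon}.$$

**Theorem 7 (One parameter vector)** *Let $S$ have multiclass margin $\gamma\in(0,1]$ and put $\gamma_0=\gamma/\sqrt{2L}$. Let $\epsilon,\delta\in(0,1)$, let $n\ge\frac{2}{\eta^2}\ln\frac{6m(L-1)}{\delta}$, and let $\mathbf R=[\mathbf R_1,\dots,\mathbf R_L]$ have blocks of size $n\times d$. With probability at least $1-\delta$, there is $\mathbf v\in\mathbb R^n$ such that for all $(\mathbf x,y)\in S$ and $y'\ne y$,*
$$\frac{\langle\mathbf v,\mathbf R_y\mathbf x-\mathbf R_{y'}\mathbf x\rangle}{\|\mathbf v\|\sqrt{\|\mathbf R_y\mathbf x\|^2+\|\mathbf R_{y'}\mathbf x\|^2}}\;\ge\;\gamma_0-\epsilon. \tag{3}$$

**Proof of Theorem 7.** Following Shi et al., stack the normalised $\mathbf u_y$ into $\mathbf u\in\mathbb R^{Ld}$ and take $\mathbf v=\mathbf{Ru}$. Fix $(\mathbf x,y)$ and $y'$. The vectors $\mathbf a=\mathbf R_y\mathbf x$ and $\mathbf b=\mathbf R_{y'}\mathbf x$ are the images of $\mathbf x$ placed in block $y$ and in block $y'$. These two vectors of $\mathbb R^{Ld}$ are orthogonal, and their difference has cosine at least $\gamma_0$ with $\mathbf u$.

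Put $\beta=\gamma_0-\Delta$, so that $|\beta|\le\frac12$. By Corollary 5, except with probability $6e^{-n\eta^2/2}$, both of the following hold:

- $\cos(\mathbf v,\mathbf a-\mathbf b)\ge\beta$;
- $\cos(\mathbf a,\mathbf b)\le\frac34\epsilon$ if $\beta\ge0$, and $\cos(\mathbf a,\mathbf b)\ge-\frac34\epsilon$ if $\beta<0$.

The left side of (3) is then at least $\lambda\beta$, where $\lambda\ge0$ is given by
$$\lambda^2=\frac{\|\mathbf a-\mathbf b\|^2}{\|\mathbf a\|^2+\|\mathbf b\|^2}=1-\frac{2\|\mathbf a\|\|\mathbf b\|}{\|\mathbf a\|^2+\|\mathbf b\|^2}\cos(\mathbf a,\mathbf b).$$
We have $\lambda\ge1-\epsilon/2$ if $\beta\ge0$, and $\lambda\le1+\epsilon/2$ if $\beta<0$. In both cases $\lambda\beta\ge\beta-\epsilon/4\ge\gamma_0-\epsilon$. A union bound over the $m(L-1)$ choices finishes the proof. ∎

The bound proved in Theorem 9 of Shi et al. is $\gamma_0-\frac{2\epsilon}{1-\epsilon}(1-\gamma_0)$. It is at most $\gamma_0-\epsilon$ because $\gamma_0\le\frac12$, so that theorem follows too.

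## 4. Angle Preservation

The proof of Theorem 3 needs one probability estimate, which we prove directly afterwards.

**Lemma 8 (Ratio bound)** *If $n\ge2$ and $U\sim\chi^2_n$, $V\sim\chi^2_{n-1}$ are independent, then for $\epsilon\in(0,1)$,*
$$\Pr\Big(\frac UV>\frac{1+\epsilon}{1-\epsilon}\Big)\le3e^{-n\epsilon^2/2}.$$

**Proof of Theorem 3.** For $n=1$ the probability bound exceeds one, and for parallel vectors $c'=c=\pm1$ almost surely. So let $n\ge2$, and let $\mathbf w,\mathbf x$ be unit vectors at angle $\theta\in(0,\pi)$. Let $\theta'$ be the angle between their images.

*The triangle.* Suppose a triangle has apex angle $\varphi$ between sides $p$ and $q$, with base $b$ and height $h$. The law of cosines gives $b^2\ge2pq(1-\cos\varphi)$, and twice the area is $bh=pq\sin\varphi$. Dividing,
$$\tan\frac\varphi2=\frac{1-\cos\varphi}{\sin\varphi}\le\frac{b}{2h}. \tag{4}$$

*Its base and height after projection.* Let $\mathbf e_1,\mathbf e_2$ be the unit vectors along $\mathbf w+\mathbf x$ and $\mathbf w-\mathbf x$. They are orthogonal, so $\mathbf g_i=\sqrt n\,\mathbf R\mathbf e_i$ are independent standard Gaussian vectors in $\mathbb R^n$. The map $\sqrt n\,\mathbf R$ sends the triangle $\mathbf 0,\mathbf w,\mathbf x$ to the triangle with apex $\mathbf 0$ and other vertices
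$$\cos\tfrac\theta2\;\mathbf g_1\pm\sin\tfrac\theta2\;\mathbf g_2.$$
Its base is $2\sin\frac\theta2\,\|\mathbf g_2\|$. Its height is $\cos\frac\theta2\,\|\mathbf g_1^\perp\|$, where $\mathbf g_1^\perp$ is the component of $\mathbf g_1$ orthogonal to $\mathbf g_2$.

Given $\mathbf g_2$, this component is standard Gaussian in a space of dimension $n-1$. Hence $U=\|\mathbf g_2\|^2\sim\chi_n^2$ and $V=\|\mathbf g_1^\perp\|^2\sim\chi^2_{n-1}$ are independent and almost surely positive, and (4) gives
$$\tan^2\frac{\theta'}2\;\le\;\frac UV\,\tan^2\frac\theta2.$$
By Lemma 8, except with probability $3e^{-n\epsilon^2/2}$,
$$\frac{1-c'}{1+c'}\le\frac{1+\epsilon}{1-\epsilon}\cdot\frac{1-c}{1+c}.$$
Solving for $c'$ gives the left inequality of (2). Replacing $\mathbf x$ by $-\mathbf x$ negates both $c$ and $c'$, and gives the right one.

*From (2) to (1).* Subtracting (2) from 1 and using $c\le1$,
$$\frac{1-\epsilon}{1+\epsilon}(1-c)\le\frac{(1-\epsilon)(1-c)}{1+\epsilon c}\le1-c'\le\frac{(1+\epsilon)(1-c)}{1-\epsilon c}\le\frac{1+\epsilon}{1-\epsilon}(1-c).$$
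The rightmost bound is exactly the lower bound on $c'$ in (1). The leftmost is the upper bound in (1), improved by $(1-\sqrt{1-\epsilon^2})/(1+\epsilon)$. ∎

**Proof of Lemma 8.** For $Z\sim\mathcal N(0,1)$ and $s<1$, the Gaussian integral gives $\mathbb E\,e^{sZ^2/2}=(1-s)^{-1/2}$. The event in question is $\frac{U}{1+\epsilon}-\frac{V}{1-\epsilon}>0$. By Markov's inequality and independence, its probability is at most
$$\mathbb E\exp\Big(\frac\epsilon2\Big(\frac U{1+\epsilon}-\frac V{1-\epsilon}\Big)\Big)=(1+\epsilon)^{n/2}(1-\epsilon)^{(n-1)/2}.$$
This equals $\sqrt{1+\epsilon}\,(1-\epsilon^2)^{(n-1)/2}$, which is at most $\sqrt2\,e^{-(n-1)\epsilon^2/2}\le3e^{-n\epsilon^2/2}$. ∎

## 5. Numerical Comparison

The table evaluates the two binary guarantees for $m=10^4$, $\delta=0.01$ and $\gamma=0.5$. The entries are computed from the formulas, without simulation.

| $\epsilon$ | Dimension, Shi et al. | Margin, Shi et al. | Dimension, Theorem 4 | Margin, Theorem 4 |
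|---|---|---|---|---|
| 0.1 | 6689 | 0.278 | 2983 | 0.421 |
| 0.3 | 868 | −0.357 | 332 | 0.235 |

## 6. Conclusion

Two unit vectors span an isosceles triangle. Up to a common scale, a Gaussian projection multiplies its base by a $\chi_n$ variable and its height by an independent $\chi_{n-1}$ variable. It also shears the triangle, but shearing an isosceles triangle along its base can only narrow the apex angle. One tail bound for the ratio of the two factors therefore proves the angle theorem of Shi et al. with better constants, and their three margin theorems follow.

The independence used here is special to Gaussian matrices, which are the setting of all four theorems. For general sub-Gaussian entries this argument does not apply, whereas the route through lengths does.
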